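# A Short Proof of the Discrete Brascamp–Lieb Inequality behind Data Movement Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitioning bounds that Olivry, Langou, Pouchet, Sadayappan and Rastello derive for affine programs rest on one theorem, the discrete Brascamp–Lieb inequality. They use it in a sharpened form, where the rank condition is checked only on the whole group and on the lattice generated by the kernels of the projections. The established proof goes through an inequality for functions, interpolation, extreme points of a polytope and critical subspaces, and the sharpened form is a separate result. We prove the sharpened form directly, with constant 1, using only the concavity of the logarithm and a short induction on dimension. We then deduce the partitioning bound with its scaling constant, for schedules without recomputation and under an explicit overlap condition on the reuse paths.

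## 1 Introduction

A lower bound on data movement usually starts from an upper bound on the number of operations that a limited amount of data can support. In an affine program, the operations form a finite set $E\subset\mathbb Z^d$, and the data they need are described by projections $\phi_1(E),\dots,\phi_m(E)$. The discrete Brascamp–Lieb inequality of Christ et al. [2, 3] states that $|E|\le\prod_j|\phi_j(E)|^{s_j}$, provided the exponents $s_j$ satisfy a rank condition on every subgroup of $\mathbb Z^d$.

Olivry et al. [1] built the tool IOLB on this inequality. It is the one statement their paper labels a theorem, and it is the result we reprove. They combine it with a lemma, attributed to Valdimarsson [6], that limits the subgroups to be examined. Both are quoted without proof, and they are the only deep steps in the derivation of the tool's bounds. This raises a question: **can the inequality be proved, in the form the tool needs, as simply as it is applied?**

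We show that it can. One induction gives both the theorem and the lemma, and no outside result is used beyond linear algebra and the concavity of the logarithm.

Sec. 2 explains the idea. Sec. 3 states the theorem and introduces entropy, and Sec. 4 completes the proof. Sec. 5, which is not needed for the theorem, derives data movement bounds from it. Sec. 6 compares the argument with earlier ones, and Sec. 7 concludes.

## 2 Overview of Approach

Pick a uniformly random point of $E$. For a subspace $W$, let $h(W)$ be the entropy of this point modulo $W$. If $K_j$ is the kernel of $\phi_j$, it suffices to show that
$$h(0)\le\sum_j s_j\,h(K_j).$$
The rank condition for the whole space is the same inequality with $h$ replaced by *codimension*. We therefore subtract from $h$ the largest multiple of codimension that leaves it nonnegative. The remainder vanishes on some proper subspace, and we continue inside that subspace.

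*Elementary example.* Let $E=\{(t,i):1\le t\le a,\ 1\le i\le b\}$ with $a\le b$, and take the two coordinate projections. Then $h$ equals $\log ab$ at $0$, $\log a$ on the $i$-axis and $\log b$ on the $t$-axis. The first round subtracts $\log a$ times the codimension. The remainder vanishes on the $i$-axis, and a second round inside that axis removes the remaining $\log(b/a)$. The proof thus adds the rank condition for the plane, with weight $\log a$, to the one for the $i$-axis, with weight $\log(b/a)$.

*General approach.* Two facts make this work for every $E$:

1. Entropy is submodular (Lemma 2).
2. Once a nonnegative submodular function vanishes on a subspace, intersecting the kernels with that subspace cannot increase the right-hand side (Lemma 3).

## 3 Foundations

### 3.1 The inequality

**Theorem 1 (Discrete Brascamp–Lieb inequality, lattice form).** *Let $\phi_j:\mathbb Z^d\to\mathbb Z^{d_j}$ be group homomorphisms and let $s_j\ge0$, for $1\le j\le m$. Let $\mathcal L$ be the closure of $\{\mathbb Z^d,\operatorname{Ker}\phi_1,\dots,\operatorname{Ker}\phi_m\}$ under sum and intersection. Suppose that*
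$$\operatorname{rank}H\le\sum_{j=1}^m s_j\operatorname{rank}\phi_j(H)\qquad\text{for all }H\in\mathcal L.\tag{1}$$
*Then every nonempty finite set $E\subset\mathbb Z^d$ satisfies*
$$|E|\le\prod_{j=1}^m|\phi_j(E)|^{s_j}.$$

The theorem in [1, Sec. 3.3] assumes (1) for all subgroups and $s_j\le1$, so it is a special case. The lattice lemma of the same section differs only in not listing $\mathbb Z^d$ as a generator. We return to that point in Sec. 4.

### 3.2 From subgroups to subspaces

Replace each subgroup by its span in $\mathbb Q^d$. This turns ranks into dimensions and respects sums. It also respects intersections, since a vector lying in two spans has a positive integer multiple in both subgroups.

Let $\Lambda$ consist of $0$ and the spans of the members of $\mathcal L$. It is closed under sum and intersection. It contains $\mathbb Q^d$ and the kernel $K_j$ of the linear extension of each $\phi_j$. By rank–nullity, (1) becomes
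$$\dim A\le\sum_j s_j\bigl(\dim A-\dim(A\cap K_j)\bigr)\qquad\text{for all }A\in\Lambda.\tag{2}$$

### 3.3 The entropy of a projection

A function $f$ on subspaces is *submodular* if
$$f(A\cap B)+f(A+B)\le f(A)+f(B)$$
for all $A,B$ in its domain. Dimension satisfies this with equality.

Let $p$ be a probability distribution with finite support $E\subset\mathbb Z^d$. For a subspace $W\subseteq\mathbb Q^d$, write $p(x+W)$ for the mass of the coset $x+W$, and set
$$h(W)=\sum_{x\in E}p(x)\log\frac1{p(x+W)}.$$
Clearly $h\ge0$ and $h(\mathbb Q^d)=0$. The function $h$ takes finitely many values, because $h(W)$ depends only on how the cosets of $W$ partition $E$. The next lemma is standard, and we include its proof for completeness.

**Lemma 2.** *The function $h$ is submodular, and $h(K_j)\le\log|\phi_j(E)|$.*

*Proof.* By concavity of the logarithm,
$$h(A\cap B)+h(A+B)-h(A)-h(B)\le\log\sum_{x\in E}p(x)\,\frac{p(x+A)\;p(x+B)}{p\bigl(x+(A\cap B)\bigr)\;p(x+A+B)}.$$
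Group the points $x$ by the pair of cosets $(\alpha,\beta)=(x+A,\,x+B)$. Since $\alpha\cap\beta=x+(A\cap B)$, a group contributes $p(\alpha)p(\beta)/p(\gamma)$, where $\gamma$ is the coset of $A+B$ containing $\alpha$ and $\beta$. The pairs inside a given $\gamma$ contribute at most $p(\gamma)^2/p(\gamma)=p(\gamma)$. The sum is therefore at most $1$, which proves submodularity.

Concavity also gives $h(K_j)\le\log\sum_{x\in E}p(x)/p(x+K_j)$. This sum counts the cosets of $K_j$ that meet $E$, so it equals $|\phi_j(E)|$. ∎

## 4 Brascamp–Lieb Bound Derivation

For $A\in\Lambda$, write $\Lambda_A=\{W\in\Lambda:W\subseteq A\}$.

**Lemma 3.** *Assume (2). Let $A\in\Lambda$, and let $f$ be a nonnegative submodular function on $\Lambda_A$ that takes finitely many values and has $f(A)=0$. Then*
$$f(0)\le\sum_j s_j\,f(A\cap K_j).$$

*Proof.* We use induction on $\dim A$. If $A=0$, both sides vanish. Otherwise put $c(W)=\dim A-\dim W$ and
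$$\lambda=\min_{W\in\Lambda_A,\ W\ne A}\frac{f(W)}{c(W)}\ \ge 0.$$
The ratio takes finitely many values, so the minimum is attained at some $B\ne A$. The function $g=f-\lambda c$ is nonnegative and submodular on $\Lambda_A$, takes finitely many values, and has $g(B)=0$.

Submodularity of $g$ for the pair $B$, $A\cap K_j$ gives
$$g(B\cap K_j)\le g(A\cap K_j)+g(B)-g\bigl(B+(A\cap K_j)\bigr)\le g(A\cap K_j).$$
The induction hypothesis, applied to $g$ on $\Lambda_B$, now yields
$$g(0)\le\sum_j s_j\,g(B\cap K_j)\le\sum_j s_j\,g(A\cap K_j).$$
Condition (2) for $A$ says that $c(0)\le\sum_j s_j\,c(A\cap K_j)$. Multiply this by $\lambda$ and add it to the last display. Since $f=g+\lambda c$, the lemma follows. ∎

*Proof of Theorem 1.* Take $p$ uniform on $E$. Lemma 3 with $A=\mathbb Q^d$ and $f=h$, together with Lemma 2, gives
$$\log|E|=h(0)\le\sum_j s_j\,h(K_j)\le\sum_j s_j\log|\phi_j(E)|.\qquad∎$$

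*The condition on the whole group.* Suppose (1) is known only on the lattice generated by the kernels, as in the literal wording of [1]. Let $N=K_1+\dots+K_m$. If $N\neq0$, then (2) for $N$ forces $\sum_j s_j\ge1$, and hence
$$d=(d-\dim N)+\dim N\le\sum_j s_j(d-\dim N)+\sum_j s_j(\dim N-\dim K_j)=\sum_j s_j(d-\dim K_j).$$
So the condition for $\mathbb Z^d$ is automatic and Theorem 1 applies. If all kernels are zero, that condition cannot be omitted, as $d=m=1$, $\phi_1=\mathrm{id}$, $s_1=\frac12$ shows.

*The inequality for functions.* The functional form in [3] follows by the usual duality [12]. Let $s_j>0$, and let $\psi_j\ge0$ be summable functions on $\mathbb Z^{d_j}$. Put $w(x)=\prod_j\psi_j(\phi_j(x))^{s_j}$. Take $p$ proportional to $w$ on a nonempty finite set $E$ where $w>0$, and let $p_j$ be the image of $p$ under $\phi_j$. Lemma 3 and concavity give
$$\log\sum_{x\in E}w(x)=h(0)+\sum_{x\in E}p(x)\log w(x)\le\sum_j s_j\sum_{y\in\phi_j(E)}p_j(y)\log\frac{\psi_j(y)}{p_j(y)}\le\sum_j s_j\log\|\psi_j\|_1.$$
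Letting $E$ grow, we obtain $\sum_x w(x)\le\prod_j\|\psi_j\|_1^{s_j}$.

## 5 Data Movement Bound Derivation

This section carries Theorem 1 through to the formulas of [1]. The method is the segment argument of Hong and Kung [15], with the free segment length of Smith et al. [16] and the reuse paths of Elango et al. [18]. We count reloads of specified vertices within a single schedule, so that bounds for different regions can simply be added.

### 5.1 The model

A computation is a finite directed acyclic graph $G$, in which some vertices without predecessors are *inputs*. Fast memory holds at most $S$ vertices and is initially empty. A *schedule* is a sequence of moves of three kinds:

- *load* an input or a previously computed vertex into fast memory;
- *compute* a non-input vertex whose predecessors are all in fast memory, which puts it there;
- *discard* a vertex from fast memory.

Every non-input vertex must be computed exactly once. This is the red-white pebble game of [1], and $Q(G)$ is the least number of loads in a schedule.

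A *placement* of a vertex is a load or a computation of it. Any placement after the first is a load, which we call a *reload*. For a fixed schedule, $r(M)$ denotes the number of reloads of vertices in $M$.

### 5.2 The partitioning bound

**Definition 4 (Reuse pattern).** A *reuse pattern* consists of:

- a nonempty set $D$ of non-input vertices, identified with a subset of $\mathbb Z^d$, and a vertex set $F$ disjoint from $D$;
- homomorphisms $\phi_j:\mathbb Z^d\to\mathbb Z^{d_j}$ and weights $\beta_j>0$, for $1\le j\le m$;
- for each $j$ and each $v\in D$, a directed path $\pi_j(v)$ from a vertex of $F$ to $v$.

Let $C_{j,y}$ be the set of non-final vertices of the paths $\pi_j(v)$ with $\phi_j(v)=y$. We require the overlap condition
$$\sum_{(j,y):\ u\in C_{j,y}}\beta_j\le1\qquad\text{for every vertex }u.\tag{3}$$
The *spill set* $M$ consists of the vertices that are interior to one of the paths or have two distinct successors along the paths.

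**Proposition 5.** *Consider a reuse pattern, and exponents $s_j\ge0$ that satisfy (1) and have $\sigma=\sum_j s_j>0$. For a real number $T>0$, put*
$$U=\Bigl(\frac{S+T}{\sigma}\Bigr)^{\sigma}\prod_{j:\,s_j>0}\Bigl(\frac{s_j}{\beta_j}\Bigr)^{s_j}.$$
*Then every schedule satisfies $r(M)\ge T\lfloor |D|/U\rfloor-|F|$.*

*Proof.* Mark all reloads of vertices in $M$, and the first placement of each vertex in $F\cap M$. If $u\in F\setminus M$ starts a path, it has a unique successor along the paths. Mark the last placement of $u$ before that successor is computed. The number $\mu$ of marked moves is at most $r(M)+|F|$.

For each edge $(u,w)$ of a path, the last placement of $u$ before $w$ is computed is either marked, or is the computation of $u$ with $u\notin F$. Indeed, it is always marked when $u\in F$. When $u\notin F$, the vertex $u$ is interior to the path, so it lies in $M$ and is not an input.

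Let $\tau(v)$ be the number of marked moves before $v\in D$ is computed. Split $D$ by the value of $\lfloor\tau(v)/T\rfloor$ into at most $\lfloor\mu/T\rfloor+1$ nonempty classes. Fix a class $P$, and consider the segment of the schedule from the first to the last computation of a vertex of $P$. These two moves are unmarked, so the segment contains fewer than $T$ marked moves. Let $Z$ be the set of vertices that are in fast memory when the segment begins or receive a marked placement during it. Then $|Z|<S+T$.

For $v\in P$, walk backwards along $\pi_j(v)$. If $w$ is computed in the segment, its predecessor $u$ is in fast memory at that time. So either $u\in Z$, or $u$ is also computed in the segment and $u\notin F$. The path starts in $F$, so the walk must reach $Z$. Thus $Z$ meets $C_{j,y}$ for every $y\in\phi_j(P)$, and (3) gives
$$\sum_j\beta_j|\phi_j(P)|\le|Z|<S+T.$$
By the weighted arithmetic–geometric mean inequality,
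$$\prod_{j:\,s_j>0}\Bigl(\frac{\beta_j|\phi_j(P)|}{s_j}\Bigr)^{s_j/\sigma}\le\frac1\sigma\sum_j\beta_j|\phi_j(P)|<\frac{S+T}\sigma .$$
Theorem 1 then gives $|P|<U$. Summing over the classes, $|D|<U(\lfloor\mu/T\rfloor+1)$. Hence $T\lfloor|D|/U\rfloor\le\mu\le r(M)+|F|$. ∎

*The paths used by IOLB.* For a broadcast whose origins lie outside $D$, take $\pi_j(v)$ to be the instance ending at $v$. For an elementary chain circuit with translation $\delta$, follow $v-\delta,v-2\delta,\dots$ back to the first instance outside $D$, and let $\phi_j$ have kernel $\mathbb Z^d\cap\mathbb Q\delta$. In both cases a non-final vertex determines $\phi_j(v)$, so for fixed $j$ the sets $C_{j,y}$ are disjoint.

Call two indices $j$ *independent* if their sets $\bigcup_yC_{j,y}$ are disjoint. As in [1, Sec. 5], cover the indices by cliques of pairwise independent ones, and let $\beta_j$ be the fraction of cliques containing $j$. Each clique counts a vertex at most once, so (3) holds.

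For dependence paths made of one edge, this is exactly the independence test of [1]. For longer paths our test is stricter, since it includes the intermediate vertices, and we claim nothing for weights that violate (3). The summed projection inequality of [1, Sec. 5.1.1] can fail without such a restriction. If $X[i,k]$ reads $A[i]$ and $B[k]$, and $Y[i,k]$ reads only $X[i,k]$, then a single $Y$-vertex has one predecessor but two projections of size one.

### 5.3 Combining bounds

The second technique of [1] does not involve Theorem 1. We repeat its argument, due to [17] and [1, Sec. 6], in terms of reloads.

**Lemma 6 (Wavefront).** *Let $V_1,V_2$ be disjoint nonempty sets of non-input vertices, with every vertex of $V_2$ reachable from every vertex of $V_1$. Let $M$ be the set of non-final vertices of $\ell$ vertex-disjoint paths from $V_1$ to $V_2$. Then every schedule satisfies $r(M)\ge\ell-S$.*

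*Proof.* Just before the first computation in $V_2$, all of $V_1$ has been computed. Each path therefore contains a computed vertex whose successor on the path is not yet computed. At least $\ell-S$ of these vertices are outside fast memory and must be reloaded. ∎

**Corollary 7.** *Let $r(M_i)\ge b_i$ be bounds from Proposition 5 or Lemma 6, with pairwise disjoint sets $M_i$. If $n_{\rm in}$ inputs have a successor, then*
$$Q(G)\ge n_{\rm in}+\sum_i\max(0,b_i).$$

*Proof.* The first loads of these inputs and the reloads counted by the various $r(M_i)$ are all distinct loads. ∎

The spill set of a reuse pattern lies in the may-spill set [1, Sec. 4.1] of any subgraph containing its paths. Corollary 7 can therefore add the bounds of Proposition 5 whenever the decomposition lemma of [1] allows it.

*Example: Cholesky decomposition.* For the kernel in [1, App. A] on an $n\times n$ matrix, $n\ge3$, let $D$ consist of the updates $(k,i,j)$ with $1\le k<j\le i<n$. Then $|D|=\binom n3$. The chain gives the projection $(i,j)$, and the two broadcasts give $(k,j)$ and $(k,i)$.

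The set $F$ consists of the $\binom n2$ updates with $k=0$ and the $\binom{n-1}2$ divisions with $k\ge1$, so $|F|=(n-1)^2$. Condition (3) holds with $\beta=(1,\frac12,\frac12)$. The lattice consists of coordinate subgroups, and each coordinate survives in two projections, so (1) holds with $s_j=\frac12$. With $T=2S$ we get $U=2S^{3/2}$ and
$$Q\ge\frac{n(n+1)}2+\max\Bigl(0,\ 2S\Bigl\lfloor\frac{\binom n3}{2S^{3/2}}\Bigr\rfloor-(n-1)^2\Bigr).$$
The leading term is $n^3/(6\sqrt S)$, as in [1].

## 6 Related Work

Bennett, Carbery, Christ and Tao [4] showed that the rank condition on all subgroups characterizes the validity of the discrete inequality with some finite constant. Christ, Demmel, Knight, Scanlon and Yelick [2, 3] showed that the constant is 1 for torsion-free groups. Theirs is the closest work to ours. Their proof has four stages:

1. Strengthen the statement from sets to functions.
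2. Reduce by multilinear interpolation to the extreme points of the polytope of exponents.
3. Show that an extreme point either admits a nonzero proper critical subspace (one with equality in the rank condition) or lies in $\{0,1\}^m$.
4. Factor the inequality through a critical subspace and its quotient, and treat the remaining cases directly.

The reduction to the kernel lattice is an additional result. Valdimarsson [6] proved it for the Euclidean inequality, and [3, Sec. 1] announces the discrete version for a later paper.

Lemma 3 replaces the four stages and the reduction. The difference lies in how the subspace for the induction is chosen. Earlier proofs choose it from the exponents, which must first be moved until a critical subspace exists. Here it is chosen from the set $E$, and a suitable one always exists. The exponents stay fixed, there is no quotient problem to solve, and the argument never leaves the lattice.

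Other approaches have different aims. Christ [7] determines the optimal constant for groups with torsion, again by factorization and extreme points. Bennett and Jeong [8] treat finite groups by convolving extremizers. Gressman [9] gives a finiteness criterion in terms of graphs of subspaces. We do not address torsion or Euclidean constants.

The ingredients of our proof are classical. The use of entropy to bound a set by its projections goes back to Shearer [10]. Madiman and Tetali [11] showed that submodularity alone suffices for coordinate projections, and Carlen and Cordero-Erausquin [12] developed the entropy form of Brascamp–Lieb inequalities. Choosing a subspace of extremal ratio is the basic step in building a Harder–Narasimhan filtration. See Breuillard and de Saxcé [13, Sec. 1.3] for submodular functions on subspaces, and Fujishige [14] for set functions. Summing rank conditions along a flag also appears in the Gaussian finiteness proof of [5, Sec. 5]. Our contribution is to apply the extremal-ratio step to the entropy function, which gives Theorem 1 at once. We are not aware of an earlier proof along these lines.

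The formulas in Sec. 5 are those of [1]. The idea of paying once for each vertex of $F$ comes from Elango et al. [17], and the spill set is adapted from [1].

## 7 Conclusion

The discrete Brascamp–Lieb inequality and its restriction to the kernel lattice follow from one operation, repeated at most $d$ times: subtract a multiple of codimension from a submodular function, then pass to a subspace where the remainder vanishes. Together with a count of reloads, this gives a self-contained and elementary derivation of the partitioning bounds of [1] for reuse paths that satisfy (3).
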